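\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\pro}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\BPPpath}{\mathsf{BPP}_{\mathsf{path}}}
\newcommand{\str}{\mathfrak{A}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{First-Order Bayesian Network Specifications \\
Capture $\PP$ Without Precise Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

This note shows that first-order Bayesian network specifications capture $\PP$ even when almost nothing is known about their probabilities. Cozman's capture theorem \cite{Cozman2016} is proved by setting every probability to exactly $1/2$, and the resulting decisions may rest on exponentially small differences. We prove that, for each integer $c\geq 1$, every isomorphism-closed set of finite structures in $\PP$ is decided by a specification that remains correct when each grounded root {\em separately} receives an arbitrary probability in
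\[
\left[(n+1)^{-c},\; 1-(n+1)^{-c}\right],
\]
where $n$ is the size of the domain. Throughout, the inputs are fully observed root predicates, grounded roots are independent, and logical definitions are exact. Three lower bounds show how far this can be taken.
\begin{itemize}
\item If $(n+1)^{-c}$ is replaced by a positive function that decays faster than every inverse polynomial, the captured class drops to $\NP\cap\coNP$.
\item Our query is an $\exists^*\forall^*$ sentence. If the query must be a Boolean combination of existential sentences, then for any fixed interval $[\varepsilon,1-\varepsilon]$ with $0<\varepsilon<1/2$ the captured class is $\BPPpath$. This class differs from $\PP$ unless the polynomial hierarchy collapses.
\item Conditioning on an auxiliary event can be dispensed with when probabilities are exact, but not when they are imprecise. Without it, deciding the parity of a $k$-ary relation requires some probability to be specified to $n^k/(\log n)^{O(1)}$ binary digits, which is nearly optimal for $k\geq 2$. If one conditions only on a linear order, as in \cite{Cozman2016}, then $n^{k-2}/(\log n)^{O(1)}$ digits are required for $k\geq 3$. These bounds use no complexity assumption.
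\end{itemize}
Section \ref{section:Background} reviews the results we need, and Section \ref{section:Robust} introduces robust specifications and our main tool. Section \ref{section:Capture} proves the capture theorem, and Section \ref{section:Limits} proves the lower bounds.

\section{Background}\label{section:Background}

Formulas are those of function-free first-order logic with equality, and predicates of arity zero are allowed. Domains are finite and non-empty, and $n$ always denotes the size of the domain. Structures are encoded as strings in the usual way \cite{Gradel2007}. The letter $\mathcal{S}$ always denotes an isomorphism-closed set of finite structures over a non-empty finite vocabulary $\sigma$.

A language is in $\PP$ if there are $\#\mathsf{P}$ functions $\mathrm{acc}$ and $\mathrm{rej}$ such that $\mathrm{acc}>\mathrm{rej}$ holds exactly on its members. Passing to $2\,\mathrm{acc}$ and $2\,\mathrm{rej}+1$, we may assume that there are no ties. The language is in $\BPPpath$ (also known as $\mathsf{PostBPP}$) if moreover the larger of the two values is always at least twice the smaller. The class $\BPPpath$ lies in a fixed level of the polynomial hierarchy \cite{Han97}, and the whole hierarchy lies in $\mathsf{P}^{\PP}$ \cite{Toda91}. Hence $\BPPpath=\PP$ would collapse the hierarchy.

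Fagin's theorem says that $\mathcal{S}\in\NP$ if and only if $\mathcal{S}$ is defined by an existential second-order sentence \cite{Gradel2007}. We also use its counting version \cite{Saluja95}: for every $\#\mathsf{P}$ function of linearly ordered $\sigma$-structures, there is a first-order sentence with additional predicates such that the function counts the interpretations of these predicates that satisfy the sentence.

A {\em first-order Bayesian network specification} is a finite acyclic graph of predicates. Each root carries a probability, and each non-root carries a first-order definition in terms of its parents. Given a domain, the groundings of the roots are independent random bits, and they determine the remaining groundings.

By a {\em classifier} we mean a specification that has the predicates of $\sigma$ among its roots, and that has two distinguished predicates $A,B\notin\sigma$ of arity zero. The roots outside $\sigma$ are {\em hidden}. By unfolding definitions we can write $A$ and $B$ as sentences over the roots; we call these sentences, up to logical equivalence, the {\em query} and the {\em condition}. A {\em world} is an assignment $y\in\{0,1\}^m$ to the $m=m(n)$ hidden groundings. We require that for every input structure $\str$ some world satisfies $B$. The classifier {\em accepts} $\str$ if $\pro(A\mid B,\str)>1/2$. The probabilities of the input predicates, taken to lie in $(0,1)$, play no role in this decision.

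Our starting point is the following result.

\begin{Theorem}[Cozman \cite{Cozman2016}]\label{theorem:Cozman}
$\mathcal{S}$ is in $\PP$ if and only if $\mathcal{S}$ is the set of structures accepted by a classifier whose hidden roots all have probability $1/2$.
\end{Theorem}

This is the version for complete interpretations, indicated at the end of \cite{Cozman2016}. We keep to it because a posterior given partial evidence is an average over completions, and that alone restricts the sets that can be accepted. We keep the inputs at the roots, as in Cozman's construction, so that all conditioning of the hidden roots is done by $B$.

Cozman and Mau\'a \cite{CM2019} extended Theorem \ref{theorem:Cozman} to second-order definitions, again with exact probabilities. They have also studied the cost of computing probability bounds in relational networks with interval-valued assessments \cite{CM2017}. Eickmeyer and Grohe \cite{EG2011} studied first-order logic with uniformly random relations and no conditioning. There is experimental evidence that diagnoses made with Bayesian networks are often insensitive to imprecise probabilities \cite{Henrion96}. We ask what such insensitivity costs in expressive power; we know of no earlier answer.

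For the lower bounds, recall that grounding a fixed first-order sentence gives a circuit of constant depth and polynomial size, with unbounded fan-in. We use two facts about a circuit $C$ of fixed depth $t$ and size $s\geq2$ on $N$ uniformly random bits $x$. Write $|x|$ for the number of ones in $x$, and call a bit {\em pivotal} if flipping it changes $C(x)$.
\begin{itemize}
\item[(F1)] The expected number of pivotal bits is $O((\log s)^{t-1})$ \cite{Boppana97}.
\item[(F2)] $\left|\ex[(-1)^{C(x)+|x|}]\right|\leq 2^{-\Omega(N/(\log s)^{t-1})}$ \cite{Hastad2014}.
\end{itemize}
Logarithms are to base two. For a set $S$ of coordinates, $\chi_S(y)=\prod_{i\in S}(-1)^{y_i}$. The {\em bias} of a random bit $X$ is $|\ex[(-1)^X]|$.

\section{Robust specifications and conditioned coins}\label{section:Robust}

We first say what it means for a classifier to tolerate imprecision. We then build, at the propositional level, the devices that provide this tolerance.

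\subsection{Robust specifications}

Give each hidden root $r$, for each $n$, a closed interval $I_r(n)\subset(0,1)$. A vector $p\in(0,1)^m$ of probabilities for the hidden groundings is {\em admissible} if each grounding of $r$ receives a value in $I_r(n)$. Different groundings of one predicate may receive different values. A classifier {\em robustly accepts} $\mathcal{S}$ if, for every structure $\str$ and every admissible $p$,
\[
\pro_p(A\mid B,\str)>1/2 \quad\mbox{if and only if}\quad \str\in\mathcal{S}.
\]
If all intervals equal $[\varepsilon(n),1-\varepsilon(n)]$, where $0<\varepsilon(n)\leq1/2$, we say that $\mathcal{S}$ is {\em $\varepsilon$-robustly accepted}. Theorem \ref{theorem:Cozman} is the case $\varepsilon=1/2$. Note that $\str$ is accepted under $p$ exactly when the {\em gap}
\[
g_\str(p)=\pro_p(A\wedge B\mid\str)-\pro_p(\neg A\wedge B\mid\str)
\]
is positive. The gap is a multilinear polynomial in $p$.

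Two familiar ways of removing bias illustrate the difficulty. Von Neumann's method takes
\[
A\Leftrightarrow\mathsf{first},\qquad B\Leftrightarrow(\mathsf{first}\Leftrightarrow\neg\,\mathsf{second}).
\]
This gives $\pro(A\mid B)=1/2$ if the two roots have equal probabilities, but it gives $4/13$ if their probabilities are $0.4$ and $0.6$. Alternatively, the parity of many independent bits is almost unbiased, but it is not first-order definable. We can guess the partial sums as new roots and condition on their correctness. But then the result is itself a root, and changing the prior odds of this root changes its posterior odds by the same factor. We need a random bit whose value can be read by a first-order formula, and yet is almost independent of every small set of roots.

\subsection{Conditioned coins}

A {\em coin} is a pair $(Y,f)$ of Boolean functions of the same bits, with $Y$ satisfiable. We toss it by drawing the bits independently, conditioning on $Y$, and reading the {\em output} $f$. Our first coin is the inner product extractor of Chor and Goldreich \cite{CG88}, applied to two sources created by conditioning.

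\begin{Lemma}\label{lemma:Weak}
For each power of two $M\geq2$ there is a coin on $2M$ bits, constructible in time $M^{O(1)}$, where $Y$ is in conjunctive normal form and $f$ is a disjunction of conjunctions of two bits. If the bits are independent with probabilities in $[\varepsilon,1-\varepsilon]$, then the bias of $f$ given $Y$ is at most $\varepsilon^{-2}M^{-1/2}$.
\end{Lemma}
\begin{proof}
The bits are $y_u$ and $y'_v$ for $u,v\in\{0,1\}^{\log M}$. Let $Y$ say that exactly one $y_u$ and exactly one $y'_v$ are true. Let $f$ be the disjunction of $y_u\wedge y'_v$ over all pairs with odd inner product $\langle u,v\rangle$.

Given $Y$, the two selected indices are independent; let $\pi$ and $\pi'$ be their distributions. The probability $\pi_u$ is proportional to the odds of $y_u$, which lie in $[\varepsilon,1/\varepsilon]$. Hence $\|\pi\|_2^2\leq\max_u\pi_u\leq1/(\varepsilon^2M)$, and likewise for $\pi'$. The matrix $H_{uv}=(-1)^{\langle u,v\rangle}$ satisfies $H^TH=MI$. So the bias is $|\pi^TH\pi'|\leq\sqrt{M}/(\varepsilon^2M)$.
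\end{proof}

This gives inverse-polynomial bias, whereas $\PP$ calls for exponentially small bias. The next coin closes the distance, and it draws on two ideas from cryptography. The first is that a secret can be hidden from all small sets of shares and still be recovered in constant depth \cite{BIVW2016}. Our shares are mixtures of independent bits, as in \cite{BDFIKS2022}, with probabilities placed at squares, as in \cite{Spalek2008}. The second is that a computation can be hidden from all small sets of its wires \cite{ISW2003}; we use the method of repeatedly shifting a masked table \cite{Coron2014}. We must combine these ideas so that the shares, the sampling randomness and all intermediate values are {\em uniformly} distributed over the solutions of a small formula, because every one of these bits will be perturbed.

\begin{Lemma}\label{lemma:Strong}
For each power of two $d\geq64$ there is a coin on $m=d^{O(1)}$ bits, constructible in time $d^{O(1)}$, where $Y$ is in conjunctive normal form and $f$ is a disjunction of conjunctions of negated bits. If the bits are independent with biases at most $1/(4m)$, then the bias of $f$ given $Y$ is at most $2^{-d}$.
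\end{Lemma}
\begin{proof}
{\em The construction.} Put $L=2d$ and $G=\mathbb{Z}_{d^2}\times\mathbb{Z}_{d^2}$. Using representatives in $\{0,\dots,d^2-1\}$, define the table $T:G\rightarrow\{0,1\}$ by
\[
T(s,u)=1\quad\mbox{if and only if}\quad u<(s-d)^2.
\]
Indices $i,j$ range over $\{1,\dots,L\}$, and $\beta,\gamma$ range over $\{1,\dots,d^3\}$. The {\em seeds} of the coin are bits $x_i$ and $w^\beta_i$, together with elements $u^{\beta\gamma}_i\in\mathbb{Z}_{d^2}$, each written with $2\log d$ bits. With the convention $w^\beta_{L+1}=w^\beta_1$, abbreviate
\[
x^\beta_i=x_i\oplus w^\beta_i\oplus w^\beta_{i+1}.
\]

For each pair $(\beta,\gamma)$ the coin has a further {\em block} of bits $U_{i,j}(z)$, $V_{i,j}(z)$ and $W_j$, where $z\in G$; we omit their superscripts. Within this block write $\xi_i=(x^\beta_i,u^{\beta\gamma}_i)\in G$, and use the constants
\[
U_{0,1}=T,\qquad U_{0,j}=0\ \ (j>1),\qquad V_{i,0}=0,\qquad W_0=0.
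\]
The formula $Y$ requires, in every block and for all $i,j,z$, that
\begin{align}
V_{i,j}(z)&=V_{i,j-1}(z)\oplus U_{i,j}(z)\oplus U_{i-1,j}(z+\xi_i),\label{equation:V}\\
V_{i,L}(z)&=0,\label{equation:Zero}\\
W_j&=W_{j-1}\oplus U_{L,j}(0).\label{equation:W}
\end{align}
The element $\xi_i$ depends on $3+2\log d$ seed bits. For each setting of these, (\ref{equation:V}) constrains at most four bits. So each constraint takes $O(d^2)$ clauses, and $Y$ has size $d^{O(1)}$. Denote by $o^{\beta\gamma}$ the bit $W_L$ of block $(\beta,\gamma)$, and put
\[
f=\bigvee_\beta\bigwedge_\gamma\neg\, o^{\beta\gamma}.
\]

{\em The uniform distribution on solutions.} Let $\mu$ be uniform on the solutions of $Y$. In a block, put $T_0=T$ and $T_i(z)=T(z+\xi_1+\dots+\xi_i)$, so that
\begin{equation}\label{equation:Shift}
T_i(z)=T_{i-1}(z+\xi_i).
\end{equation}
Given the seeds, (\ref{equation:V}) and (\ref{equation:W}) determine $V$ and $W$ from $U$. By induction on $i$, the constraints (\ref{equation:Zero}) then say exactly that $\bigoplus_jU_{i,j}=T_i$ for every $i$. Each block therefore has $2^{|G|L(L-1)}$ solutions, whatever the seeds are. It follows that under $\mu$ the seeds are uniform and independent, and that given the seeds the rows of all the arrays $U$ are independent and uniform subject to their sums. Moreover
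\begin{equation}\label{equation:Output}
o^{\beta\gamma}=T_L(0)=T\Big(|x^\beta|,\ \sum_iu^{\beta\gamma}_i\bmod d^2\Big),
\end{equation}
where we used $|x^\beta|\leq2d<d^2$. Thus, given $x$ and $w$, the bits $o^{\beta\gamma}$ are independent, and $o^{\beta\gamma}=1$ with probability $(|x^\beta|-d)^2/d^2$.

{\em The output reveals the parity of $x$.} Given $x$, the strings $x^\beta$ are independent and uniform among the strings with the same parity as $x$. Recall that $d$ is even. If $|x|$ is even, each $x^\beta$ has weight $d$ with probability $\binom{2d}{d}2^{1-2d}\geq d^{-2}$, and one such $\beta$ forces $f=1$. If $|x|$ is odd, no $x^\beta$ has weight $d$, so each $o^{\beta\gamma}$ equals $1$ with probability at least $d^{-2}$. Since $(1-d^{-2})^{d^3}\leq e^{-d}$, a union bound over $\beta$ in the second case gives
\begin{equation}\label{equation:Decode}
\mu\big(f\neq[\,|x|\mbox{ is even}\,]\big)\leq d^3e^{-d},
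\end{equation}
where square brackets denote an indicator.

{\em Small sets of bits do not reveal it.} We claim that every set $S$ of fewer than $d$ bits of the coin satisfies
\begin{equation}\label{equation:Hide}
\ex_\mu\big[\chi_S\cdot(-1)^{|x|}\big]=0.
\end{equation}
As $|S|<L$, there is an index $j^*$ such that $S$ contains no bit $U_{i,j^*}(z)$ of any block. Likewise there is an index $i^*$ such that $S$ contains no bit of any $u^{\beta\gamma}_{i^*}$ and no bit $V_{i^*,j}(z)$ of any block. In each block define, for $0\leq i\leq L$,
\[
Z_{i,j^*}=U_{i,j^*}\oplus T_i,\qquad Z_{i,j}=U_{i,j}\quad(j\neq j^*).
\]
Row $0$ of $Z$ is constant. Given the seeds, the other rows are independent and uniform subject to having sum zero. Hence the arrays $Z$ are jointly independent of the seeds. By (\ref{equation:Shift}) the two tables in column $j^*$ cancel in (\ref{equation:V}), and we obtain
\begin{align*}
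V_{i,j}(z)&=\bigoplus_{j'\leq j}\big(Z_{i,j'}(z)\oplus Z_{i-1,j'}(z+\xi_i)\big),\\
W_j&=\big([j\geq j^*]\cdot o^{\beta\gamma}\big)\oplus\bigoplus_{j'\leq j}Z_{L,j'}(0).
\end{align*}

Now condition on all the arrays $Z$, on $w$, and on all $u^{\beta\gamma}_i$ with $i\neq i^*$. What remains is $x$ and one element $u^{\beta\gamma}_{i^*}$ per block, all uniform and independent. By the choice of $i^*$ and $j^*$, each bit in $S$ is now a constant, or a function of a single $x_i$, or some $o^{\beta\gamma}$ plus a constant. After cancelling repeated factors, $\chi_S$ is, up to sign, a product of at most $|S|$ factors. Each factor is either a function of a single $x_i$ or of the form $(-1)^{o^{\beta\gamma}}$, and no block occurs twice among the latter. By (\ref{equation:Output}), given $x$ the factors $(-1)^{o^{\beta\gamma}}$ are still independent, with means
\[
1-2(|x^\beta|-d)^2/d^2.
\]
Each $x^\beta_i$ is now $x_i$ or $1-x_i$, so these means are quadratic polynomials in $x$. The conditional expectation of $\chi_S$ given $x$ is therefore a polynomial of degree at most $2|S|<L$. Each of its monomials omits some $x_i$, and so is orthogonal to $(-1)^{|x|}$. This proves (\ref{equation:Hide}).

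{\em Perturbing the bits.} List all bits of the coin as $y_1,\dots,y_m$. Suppose they are independent with $\ex[(-1)^{y_k}]=b_k$, where $|b_k|\leq1/(4m)$. Their density with respect to the uniform distribution is
\[
\rho(y)=\prod_k\big(1+b_k(-1)^{y_k}\big)=\sum_S\chi_S(y)\prod_{k\in S}b_k,
\]
and $3/4\leq\rho\leq e^{1/4}\leq4/3$. Their distribution given $Y$ is $\nu=\rho\mu/\ex_\mu[\rho]$; in particular $\nu\leq2\mu$. The coefficients of the sets of size $t$ have total absolute value at most $\binom{m}{t}(4m)^{-t}\leq4^{-t}$. By (\ref{equation:Hide}),
\[
\big|\ex_\nu[(-1)^{|x|}]\big|\leq\frac43\sum_{t\geq d}4^{-t}\leq2\cdot4^{-d}.
\]
By (\ref{equation:Decode}), the bias of $f$ under $\nu$ is then at most $2\cdot4^{-d}+4d^3e^{-d}$. This is at most $2^{-d}$ for $d\geq64$.
\end{proof}

Coins can be composed. Replace each bit of an outer coin by the output of an inner coin on fresh bits, and take the conjunction of all the conditions. The inner conditions concern disjoint sets of bits, so the inner outputs are independent given these conditions. The guarantee of the outer coin then applies to them.

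\section{Robust specifications capture $\PP$}\label{section:Capture}

We first turn coins into random relations. The extra step is that a fixed specification must lay out the coins on an unordered domain; for this we condition on a guessed order, as in \cite{Cozman2016}.

\begin{Theorem}\label{theorem:Fair}
Fix integers $c,k\geq1$ and predicates $r_1,\dots,r_h$, and let $\ell=\ell(n)$ be their total number of groundings. Choose one of the following options:
\begin{itemize}
\item[(a)] $\zeta=2^{-(n+1)^k}$, and definitions are $\exists^*\forall^*$ formulas;
\item[(b)] $\zeta=(n+1)^{-k}$, and definitions are existential formulas.
\end{itemize}
There is a specification in which $r_1,\dots,r_h$ have definitions of the chosen kind over the roots, and which has a predicate $B_0$ of arity zero, such that the following holds. For every $n$, and all probabilities of the grounded roots in $[(n+1)^{-c},1-(n+1)^{-c}]$, we have $\pro(B_0)>0$, and every interpretation of $r_1,\dots,r_h$ has probability between $(1-\zeta)2^{-\ell}$ and $(1+\zeta)2^{-\ell}$ given $B_0$.
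\end{Theorem}
\begin{proof}
Put $\eta=\zeta/(2\ell)$. Any $\ell$ independent bits with biases at most $\eta$ satisfy the required bounds, because $(1-\eta)^\ell\geq1-\zeta$ and $(1+\eta)^\ell\leq e^{\zeta/2}\leq1+\zeta$.

Give each grounding $r_j(\hat{a})$ over $\{1,\dots,n\}$ its own coin, choosing each parameter below to be the least suitable power of two. In case (b), use Lemma \ref{lemma:Weak} with $M\geq(n+1)^{4c}/\eta^2$. In case (a), use Lemma \ref{lemma:Strong} with $d\geq\max\{64,\log(1/\eta)\}$, and replace each of its $m$ bits by a coin from Lemma \ref{lemma:Weak} with $M\geq16m^2(n+1)^{4c}$. In both cases the outputs are independent with biases at most $\eta$, given the conjunction $Y_n$ of all the conditions. The circuit $Y_n$ has constant depth, and the whole system is computable in time $n^{O(1)}$. If its bits are called $y_u$, then the output for $r_j(\hat{a})$ has the form
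\[
\bigvee_{\beta\in\mathsf{top}_j(\hat{a})}\ \bigwedge_{(u,v)\in\mathsf{pair}(\beta)}\neg(y_u\wedge y_v)
\qquad\mbox{or}\qquad
\bigvee_{(u,v)\in\mathsf{pair}_j(\hat{a})}(y_u\wedge y_v)
\]
in cases (a) and (b) respectively, for suitable sets of indices.

Suppose first that $n\geq2$. For a large enough constant $q$, all bits, gates and indices can be numbered by $q$-tuples over $\{1,\dots,n\}$. The system is then described by a fixed finite list $\Delta$ of relations: the wires, gate types and output gate of $Y_n$, and the relations $\mathsf{top}$ and $\mathsf{pair}$. Consider the structures $(\mathcal{D},<,\Delta)$ where $<$ is a linear order and $\Delta$ is this description, with $\mathcal{D}$ identified with $\{1,\dots,n\}$ through $<$. They form an isomorphism-closed set in $\mathsf{P}$. By Fagin's theorem, they are the structures that can be expanded to a model of some first-order sentence $\theta$.

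Take as roots all predicates of $\theta$, together with a new $q$-ary predicate $\mathsf{bit}$. As $Y_n$ has constant depth, a first-order sentence over $\Delta$ and $\mathsf{bit}$ evaluates it level by level. Let $B_0$ be the conjunction of this sentence and $\theta$. In case (a), define
\[
r_j(\hat{x})\Leftrightarrow\exists\hat{\beta}\,\forall\hat{u}\,\forall\hat{v}:\
\mathsf{top}_j(\hat{x},\hat{\beta})\wedge\neg\big(\mathsf{pair}(\hat{\beta},\hat{u},\hat{v})\wedge\mathsf{bit}(\hat{u})\wedge\mathsf{bit}(\hat{v})\big).
\]
In case (b), define
\[
r_j(\hat{x})\Leftrightarrow\exists\hat{u}\,\exists\hat{v}:\ \mathsf{pair}_j(\hat{x},\hat{u},\hat{v})\wedge\mathsf{bit}(\hat{u})\wedge\mathsf{bit}(\hat{v}).
\]
The sentence $B_0$ is satisfiable, so it has positive probability. Fix any interpretation of the predicates of $\theta$ that satisfies $\theta$. The groundings of $\mathsf{bit}$ remain independent with probabilities in the given interval, so the required bounds hold given this interpretation and $B_0$. The distribution given $B_0$ alone is a mixture of these distributions, and so it satisfies the same bounds. In particular, the orders need not be equally likely.

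For $n=1$ the system is one fixed finite object. Represent its bits by fresh roots of arity zero, and its condition and outputs by propositional formulas. To combine the two cases, add a root $\mathsf{one}$ of arity zero and let $B_0$ require $\mathsf{one}\Leftrightarrow\forall x\forall x'(x=x')$. Then use $\mathsf{one}$ to select the appropriate condition and definitions. This selection does not change the quantifier prefixes of the definitions.
\end{proof}

We now have the main result.

\begin{Theorem}\label{theorem:Main}
Fix an integer $c\geq1$ and let $\varepsilon(n)=(n+1)^{-c}$. Then $\mathcal{S}$ is in $\PP$ if and only if $\mathcal{S}$ is $\varepsilon$-robustly accepted by some classifier. The query of this classifier can be taken to be an $\exists^*\forall^*$ sentence.
\end{Theorem}
\begin{proof}
Suppose that $\mathcal{S}$ is $\varepsilon$-robustly accepted. The vector $p=(1/2,\dots,1/2)$ is admissible, so $\str\in\mathcal{S}$ exactly when more worlds satisfy $A\wedge B$ than $\neg A\wedge B$. Both counts are $\#\mathsf{P}$ functions of $\str$, and hence $\mathcal{S}\in\PP$.

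Conversely, let $\mathrm{acc}$ and $\mathrm{rej}$ witness $\mathcal{S}\in\PP$ without ties. The counting version of Fagin's theorem gives sentences $\phi$ and $\phi'$ for them, using an order $<$ and disjoint lists $\hat{r}$ and $\hat{r}'$ of additional predicates. Form a classifier with hidden roots $A,<,\hat{r},\hat{r}'$, where $B$ says that $<$ is a linear order and that
\begin{equation}\label{equation:Normal}
(A\wedge\phi\wedge\mbox{``$\hat{r}'$ are empty''})\ \vee\ (\neg A\wedge\phi'\wedge\mbox{``$\hat{r}$ are empty''}).
\end{equation}
Let $N^+$ and $N^-$ count the worlds that satisfy $A\wedge B$ and $\neg A\wedge B$. They are the sums of $\mathrm{acc}$ and of $\mathrm{rej}$ over all orderings of $\str$. As $\mathcal{S}$ is isomorphism-closed, $N^+-N^-\geq1$ for $\str\in\mathcal{S}$, and $N^+-N^-\leq-1$ otherwise.

Let $\ell$ be the number of hidden groundings, and choose $k$ with $(n+1)^k>\ell$ for all $n$. Replace the hidden roots by the defined predicates of Theorem \ref{theorem:Fair}(a), built on fresh roots, and replace the condition by $B\wedge B_0$. The new condition is satisfiable, since every old world has positive probability given $B_0$. The query is the new definition of $A$, an $\exists^*\forall^*$ sentence. For every admissible $p$,
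\[
\left|\frac{2^\ell\,g_\str(p)}{\pro_p(B_0)}-(N^+-N^-)\right|\leq2^\ell\zeta<1.
\]
So $g_\str(p)$ has the sign of $N^+-N^-$.
\end{proof}

Theorem \ref{theorem:Fair}(a) preserves more than decisions. We may substitute it for the roots of any specification whose probabilities are all $1/2$. Given $B_0$, every event of the original specification then keeps its probability up to a factor $1\pm\zeta$. Thus every posterior, given any evidence of positive probability, is reproduced with exponentially small relative error.

\section{The limits of robustness}\label{section:Limits}

Theorem \ref{theorem:Main} uses probabilities that are polynomially bounded away from $0$ and $1$, one alternation of quantifiers in the query, and a condition that says much more than ``$<$ is a linear order''. We examine these three features in turn.

\subsection{Wider intervals capture $\NP\cap\coNP$}

\begin{Theorem}\label{theorem:Wide}
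Suppose that $0<\varepsilon(n)\leq1/2$ and that $n^c\varepsilon(n)\rightarrow0$ for every constant $c$. Then $\mathcal{S}$ is $\varepsilon$-robustly accepted by some classifier if and only if $\mathcal{S}\in\NP\cap\coNP$.
\end{Theorem}
\begin{proof}
Given a classifier that $\varepsilon$-robustly accepts $\mathcal{S}$, take $n$ so large that $m\varepsilon<1/2$. Let $y$ be any world satisfying $B$ on input $\str$. Put $p_i=1-\varepsilon$ if $y_i=1$, and $p_i=\varepsilon$ otherwise. Then $y$ has probability at least $1-m\varepsilon>1/2$, and conditioning on $B$ does not decrease this. So $y$ satisfies $A$ if and only if $\str\in\mathcal{S}$. Any world satisfying $B$ is therefore a certificate of the correct answer, and $\mathcal{S}\in\NP\cap\coNP$.

Conversely, apply Fagin's theorem to $\mathcal{S}$ and to its complement, obtaining sentences $\exists\hat{r}\,\phi$ and $\exists\hat{r}'\phi'$. Take $\hat{r},\hat{r}'$ as hidden roots, with $A\Leftrightarrow\phi$ and $B\Leftrightarrow\phi\vee\phi'$. For every admissible $p$, the posterior is $1$ on $\mathcal{S}$ and $0$ elsewhere.
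\end{proof}

The first half of the proof uses only $m\varepsilon<1/2$. Hence, if $\mathcal{S}\notin\NP\cap\coNP$, any classifier as in Theorem \ref{theorem:Main} has a hidden root of arity at least $c$.

\subsection{Queries without alternation capture $\BPPpath$}

The remaining bounds rest on the fact that robustness forces a margin. Write $\partial_S$ for the mixed partial derivative in the variables indexed by $S$.

\begin{Lemma}\label{lemma:Margin}
Let $g$ be a multilinear polynomial that is everywhere non-negative, or everywhere non-positive, on the box $\{p:\|p-\alpha\|_\infty\leq\delta\}$. Then $|g(\alpha)|\geq\delta^{|S|}|\partial_Sg(\alpha)|$ for every $S$.
\end{Lemma}
\begin{proof}
Let $\omega$ be a uniformly random vector of signs. Expanding $g$ around $\alpha$ gives
\[
\ex\Big[g(\alpha+\delta\omega)\prod_{i\in S}\omega_i\Big]=\delta^{|S|}\partial_Sg(\alpha).
\]
The absolute value of the left side is at most $\ex|g(\alpha+\delta\omega)|$. As $g$ does not change sign on the box, this equals $|\ex[g(\alpha+\delta\omega)]|=|g(\alpha)|$.
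\end{proof}

\begin{Theorem}\label{theorem:Alternation}
Suppose that $(n+1)^{-c}\leq\varepsilon(n)\leq1/2-(n+1)^{-c}$ for some integer $c$ and all $n$; this covers every constant $\varepsilon\in(0,1/2)$. Then $\mathcal{S}$ is $\varepsilon$-robustly accepted by a classifier whose query is a Boolean combination of existential sentences if and only if $\mathcal{S}\in\BPPpath$. The condition may be any first-order sentence.
\end{Theorem}
\begin{proof}
If $\mathcal{S}\in\BPPpath$, build the classifier (\ref{equation:Normal}) from functions that witness this. The larger of $N^+$ and $N^-$ is now at least twice the smaller. Replace the hidden roots as before, using Theorem \ref{theorem:Fair}(b) with $k=2$, so that $\zeta\leq1/4$. As $2(1-\zeta)>1+\zeta$, the decision is preserved. The query is existential.

For the other direction, let the query be a Boolean combination of existential sentences $\psi_1,\dots,\psi_t$, and fix $\str$. Let $N_j(y)$ count the tuples that witness $\psi_j$ in world $y$, and let $J(y)=\{j:N_j(y)>0\}$. The function $F=2A-1$ has the form $F(y)=\Phi(J(y))$, where $\Phi$ takes values in $\{-1,1\}$. Put
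\[
Q(y)=\sum_{J\subseteq\{1,\dots,t\}}\Phi(J)\,2^{(t+1)|J|}\prod_{j\in J}N_j(y).
\]
The term for $J(y)$ has some absolute value $\Lambda\geq1$. Every other non-zero term has $J\subsetneq J(y)$, and so has absolute value at most $\Lambda/2^{t+1}$. Therefore $F(y)Q(y)\geq1/2$ for every $y$.

Each $N_j$ is a sum of polynomially many Boolean functions, each depending on a bounded number of bits. So there is a constant $a$, independent of $\str$, such that
\[
Q=\sum_{|S|\leq a}q_S\chi_S\qquad\mbox{with}\qquad\sum_S|q_S|\leq(n+1)^a.
\]
Let $\mu$ be uniform on the worlds satisfying $B$. We use the discriminator argument of \cite{Hajnal93}: since $\ex_\mu[FQ]\geq1/2$, some $S$ with $|S|\leq a$ has $|\ex_\mu[F\chi_S]|\geq(n+1)^{-a}/2$. At $\alpha=(1/2,\dots,1/2)$, direct differentiation gives
\[
g_\str(\alpha)=\pro_\alpha(B\mid\str)\,\ex_\mu[F],\qquad
\partial_Sg_\str(\alpha)=(-2)^{|S|}\,\pro_\alpha(B\mid\str)\,\ex_\mu[F\chi_S].
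\]
By robustness, Lemma \ref{lemma:Margin} applies with $\delta=(n+1)^{-c}$. Hence
\[
|\ex_\mu[F]|\geq(n+1)^{-a(c+1)}/2,
\]
and $\ex_\mu[F]$ is positive exactly when $\str\in\mathcal{S}$.

Now consider tuples of worlds that all satisfy $B$, with a sufficiently large odd polynomial length. Let $\mathrm{acc}$ count the tuples in which most worlds satisfy $A$, and let $\mathrm{rej}$ count the others. Both functions are in $\#\mathsf{P}$. A uniformly random tuple consists of independent samples from $\mu$. By Hoeffding's inequality at least two thirds of the tuples give the correct answer, so $\mathcal{S}\in\BPPpath$.
\end{proof}

Every language can be encoded as an isomorphism-closed set of ordered structures. So the alternation in Theorem \ref{theorem:Main} cannot be removed (say, for $c\geq2$) unless the polynomial hierarchy collapses.

\subsection{Less conditioning requires more precision}

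With exact probabilities, conditioning is only a convenience. Take a fresh root $C$ of arity zero and probability $1/2$, and use the query
\begin{equation}\label{equation:Remove}
(B\wedge A)\vee(\neg B\wedge C)
\end{equation}
with a tautology as the condition. The gap is unchanged; a similar use of an exactly fair event appears in \cite[Observation 3.6]{EG2011}. We show that there is no robust substitute for this step.

We need a low-degree estimate of the kind introduced by Linial, Mansour and Nisan \cite{LMN93} and extended to product distributions in \cite{FJS91}. We include a proof because the constants must not depend on the probabilities.

\begin{Lemma}\label{lemma:LowDegree}
Let $F:\{0,1\}^m\rightarrow\{-1,1\}$ be computed by a circuit of fixed depth $t$ and size at most $s\geq2$, and let $h(p)=\ex_p[F]$. There is an integer $D=O((\log s)^{t-1})$, depending only on $s$ and $t$, such that for every $\alpha\in(0,1)^m$ some set $S$ with $|S|\leq D$ satisfies $|\partial_Sh(\alpha)|\geq(m+1)^{-D}/2$.
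\end{Lemma}
\begin{proof}
Let $K\geq1$ be the bound in (F1); it also applies to every restriction of $F$. Sample from $\pro_\alpha$ as follows. Independently for each $i$, declare bit $i$ {\em free} with probability $\kappa_i=2\min\{\alpha_i,1-\alpha_i\}$. Draw the free bits uniformly, and give each other bit its more probable value. Let $\pi_i$ be the probability that bit $i$ is pivotal. This event depends only on the other bits, so it is independent of whether $i$ is free. Counting the free pivotal bits, we get $\sum_i\kappa_i\pi_i\leq K$.

On $\{0,1\}^m$ we have $F(y)=h(y)=\sum_S\partial_Sh(\alpha)\prod_{i\in S}(y_i-\alpha_i)$. The summands are orthogonal under $\pro_\alpha$, with squared norms
\[
\lambda_S=(\partial_Sh(\alpha))^2\prod_{i\in S}\alpha_i(1-\alpha_i).
\]
Thus $\sum_S\lambda_S=1$. Moreover $\sum_{S\ni i}\lambda_S$ is the expected variance of $F$ given all bits except $i$, which equals $4\alpha_i(1-\alpha_i)\pi_i\leq2\kappa_i\pi_i$. So $\sum_S|S|\lambda_S\leq2K$. For $D=\lceil4K\rceil$, the sets of size at most $D$ therefore have total weight at least $1/2$. There are at most $(m+1)^D$ such sets, and $|\partial_Sh(\alpha)|\geq\sqrt{\lambda_S}\geq\lambda_S$.
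\end{proof}

Let $\mathsf{PARITY}_k$ be the set of structures with one $k$-ary predicate $R$ that has an odd number of true groundings. This set is decidable in polynomial time.

\begin{Theorem}\label{theorem:Precision}
Let $k>k'\geq0$. Suppose that a classifier robustly accepts $\mathsf{PARITY}_k$ with intervals $I_r(n)$, located anywhere in $(0,1)$, that all have length at least $2\delta(n)>0$. If every hidden root occurring in the condition has arity at most $k'$, then for all large $n$
\[
\log(1/\delta(n))\geq n^{k-k'}/(\log n)^{O(1)}.
\]
On the other hand, for $k\geq2$ there is a classifier, whose condition is a tautology, that robustly accepts $\mathsf{PARITY}_k$ with all intervals equal to $[1/2-2^{-6n^k},\,1/2+2^{-6n^k}]$.
\end{Theorem}
\begin{proof}
Fix the domain $\{1,\dots,n\}$, write $\delta=\delta(n)<1/2$, and let $\alpha$ assign to each hidden grounding the midpoint of its interval. Let $J$ consist of the groundings of the hidden roots that occur in the condition, so that $|J|=O(n^{k'})$.

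Fix an input $\str$, and choose an assignment $a\in\{0,1\}^J$ that satisfies $B$. With $\str$ and $a$ fixed, $F=2A-1$ is computed from the remaining hidden bits by a circuit of constant depth and polynomial size. Its expectation, when these bits have probabilities $p'$, is the value $g_\str(a,p')$ of the gap polynomial. Let $\alpha'$ be the part of $\alpha$ outside $J$. Lemma \ref{lemma:LowDegree} gives a number $D=(\log n)^{O(1)}$, independent of $\str$, and a set $S$ disjoint from $J$ with $|S|\leq D$, such that
\[
|\partial_Sg_\str(a,\alpha')|\geq(m+1)^{-D}/2.
\]
Expanding in the variables of $J$, we have
\[
\partial_Sg_\str(a,\alpha')=\sum_{S'\subseteq J}\partial_{S\cup S'}g_\str(\alpha)\prod_{i\in S'}(a_i-\alpha_i).
\]
By robustness and Lemma \ref{lemma:Margin}, each term has absolute value at most $\delta^{-|J|-D}|g_\str(\alpha)|$. Consequently every input satisfies
\[
|g_\str(\alpha)|\geq\Gamma,\qquad\mbox{where}\quad\Gamma=\delta^{|J|+D}\,2^{-|J|-1}(m+1)^{-D}.
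\]

Let $\mathrm{par}(\str)$ be $1$ on $\mathsf{PARITY}_k$ and $-1$ elsewhere. This is the sign of $g_\str(\alpha)$, so for a uniformly random input $\ex[\mathrm{par}(\str)\,g_\str(\alpha)]\geq\Gamma$. The gap is an average over worlds, with weights that do not depend on $\str$. Hence for some fixed world
\[
\ex_\str\Big[\mathrm{par}(\str)\,\big([A\wedge B]-[\neg A\wedge B]\big)\Big]\geq\Gamma.
\]
With the world fixed, both indicators are circuits of constant depth and polynomial size in the $n^k$ input bits. One of them, say $C$, satisfies $|\ex[\mathrm{par}\cdot C]|\geq\Gamma/2$. As $\ex[\mathrm{par}]=0$, this means that $|\ex[\mathrm{par}\cdot(-1)^C]|\geq\Gamma$. By (F2),
\[
(|J|+D)\log(1/\delta)+|J|+1+D\log(m+1)\ \geq\ n^k/(\log n)^{O(1)}.
\]
Since $\log(1/\delta)\geq1$, the left side is at most $n^{k'}(\log n)^{O(1)}\log(1/\delta)$. This proves the lower bound.

For the last statement, take as hidden roots a binary predicate $<$, a $k$-ary predicate $P$, and a predicate $C$ of arity zero. They have $m=n^2+n^k+1\leq3n^k$ groundings. Let $\theta$ say that $<$ is a linear order and that $P$ is the running parity of $R$ along the lexicographic order of $k$-tuples. This is first-order, as it suffices to check the first tuple and each pair of consecutive tuples. As in (\ref{equation:Remove}), take the query
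\[
(\theta\wedge\mbox{``$P$ holds at the last tuple''})\ \vee\ (\neg\theta\wedge C).
\]
When all probabilities are $1/2$, the probability of the query lies on the correct side of $1/2$, at distance $\pro(\theta\mid\str)/2\geq2^{-m}$. Changing each of the $m$ probabilities by at most $2^{-6n^k}\leq2^{-2m}$ changes the probability of any event by at most $m2^{-2m}<2^{-m}$.
\end{proof}

A classifier without conditioning falls under the case $k'=0$. For $k\geq2$, the number of digits such a classifier needs for $\mathsf{PARITY}_k$ is therefore $n^k$ up to polylogarithmic factors. The classifiers built in \cite{Cozman2016} condition only on a linear order, so they fall under the case $k'=2$. For neither kind does a fixed polynomial number of digits suffice for all vocabularies, even if we only wish to decide sets in $\mathsf{P}$. With an unrestricted first-order condition, Theorem \ref{theorem:Main} obtains all of $\PP$ without knowing even the first digit of any probability.

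\begin{thebibliography}{99}

\bibitem{BDFIKS2022}
Andrej Bogdanov, Krishnamoorthy Dinesh, Yuval Filmus, Yuval Ishai, Avi Kaplan and Akshayaram Srinivasan.
\newblock Bounded indistinguishability for simple sources.
\newblock In {\em Innovations in Theoretical Computer Science}, 2022.

\bibitem{BIVW2016}
Andrej Bogdanov, Yuval Ishai, Emanuele Viola and Christopher Williamson.
\newblock Bounded indistinguishability and the complexity of recovering secrets.
\newblock In {\em CRYPTO}, 2016.

\bibitem{Boppana97}
Ravi B. Boppana.
\newblock The average sensitivity of bounded-depth circuits.
\newblock {\em Information Processing Letters}, 63:257--261, 1997.

\bibitem{CG88}
Benny Chor and Oded Goldreich.
\newblock Unbiased bits from sources of weak randomness and probabilistic communication complexity.
\newblock {\em SIAM Journal on Computing}, 17:230--261, 1988.

\bibitem{Coron2014}
Jean-S\'ebastien Coron.
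\newblock Higher order masking of look-up tables.
\newblock In {\em EUROCRYPT}, 2014.

\bibitem{Cozman2016}
Fabio G. Cozman.
\newblock First-order Bayesian network specifications capture the complexity class $\PP$.
\newblock arXiv:1609.03437, 2016.

\bibitem{CM2017}
Fabio G. Cozman and Denis D. Mau\'a.
\newblock On the complexity of propositional and relational credal networks.
\newblock {\em International Journal of Approximate Reasoning}, 83:298--319, 2017.

\bibitem{CM2019}
Fabio G. Cozman and Denis D. Mau\'a.
\newblock The finite model theory of Bayesian network specifications: descriptive complexity and zero/one laws.
\newblock {\em International Journal of Approximate Reasoning}, 110:107--126, 2019.

\bibitem{EG2011}
Kord Eickmeyer and Martin Grohe.
\newblock Randomisation and derandomisation in descriptive complexity theory.
\newblock {\em Logical Methods in Computer Science}, 7(3), 2011.

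\bibitem{FJS91}
Merrick Furst, Jeffrey Jackson and Sean Smith.
\newblock Improved learning of $\mathsf{AC}^0$ functions.
\newblock In {\em Workshop on Computational Learning Theory}, 1991.

\bibitem{Gradel2007}
Erich Gr\"adel.
\newblock Finite model theory and descriptive complexity.
\newblock In {\em Finite Model Theory and Its Applications}, pp. 125--230, Springer, 2007.

\bibitem{Hajnal93}
Andr\'as Hajnal, Wolfgang Maass, Pavel Pudl\'ak, M\'ari\'o Szegedy and Gy\"orgy Tur\'an.
\newblock Threshold circuits of bounded depth.
\newblock {\em Journal of Computer and System Sciences}, 46:129--154, 1993.

\bibitem{Han97}
Yenjo Han, Lane A. Hemaspaandra and Thomas Thierauf.
\newblock Threshold computation and cryptographic security.
\newblock {\em SIAM Journal on Computing}, 26:59--78, 1997.

\bibitem{Hastad2014}
Johan H{\aa}stad.
\newblock On the correlation of parity and small-depth circuits.
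\newblock {\em SIAM Journal on Computing}, 43:1699--1708, 2014.

\bibitem{Henrion96}
Max Henrion, Malcolm Pradhan, Brendan Del Favero, Kurt Huang, Gregory Provan and Paul O'Rorke.
\newblock Why is diagnosis using belief networks insensitive to imprecision in probabilities?
\newblock In {\em Uncertainty in Artificial Intelligence}, 1996.

\bibitem{ISW2003}
Yuval Ishai, Amit Sahai and David Wagner.
\newblock Private circuits: securing hardware against probing attacks.
\newblock In {\em CRYPTO}, 2003.

\bibitem{LMN93}
Nathan Linial, Yishay Mansour and Noam Nisan.
\newblock Constant depth circuits, Fourier transform, and learnability.
\newblock {\em Journal of the ACM}, 40:607--620, 1993.

\bibitem{Saluja95}
Sanjeev Saluja, K. V. Subrahmanyam and Madhukar N. Thakur.
\newblock Descriptive complexity of $\#\mathsf{P}$ functions.
\newblock {\em Journal of Computer and System Sciences}, 50:493--505, 1995.

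\bibitem{Spalek2008}
Robert \v{S}palek.
\newblock A dual polynomial for OR.
\newblock arXiv:0803.4516, 2008.

\bibitem{Toda91}
Seinosuke Toda.
\newblock $\PP$ is as hard as the polynomial-time hierarchy.
\newblock {\em SIAM Journal on Computing}, 20:865--877, 1991.

\end{thebibliography}
\end{document}
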